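\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\vr}{\boldsymbol\varrho}
\newcommand{\GW}{\mathfrak S}
\newcommand{\Rub}{R^{UB}_{GW}}

\begin{document}

\title{Broadcast Caching with Two Receivers and Three Correlated Sources: A Short Proof of Near-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hassanzadeh, Tulino, Llorca and Erkip showed that, for two cache-equipped receivers and three files drawn from a symmetric discrete memoryless source, Gray-Wyner compression followed by coded caching has optimal peak rate for large caches and is within explicit additive gaps of optimal otherwise. We give a short, self-contained proof of this theorem. It uses one placement rule with a single XOR transmission, memory sharing, and two entropy inequalities. The resulting upper and lower bounds are the same affine expression evaluated at two values of one parameter, and all three parts of the theorem follow by subtracting them. Neither coded placement nor an optimization of the cache allocation is needed. The proof holds for every three-component memoryless source with finite alphabets, and for every symmetric Gray-Wyner rate-tuple whose total rate equals the joint entropy of the source.
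\end{abstract}

\section{Introduction}\label{sec:intro}
Caches at the receivers of a broadcast network allow one coded transmission to serve several different requests \cite{MAN}. Correlation among the files can lower the load further, as studied for a single cache in \cite{Timo}, for two files and two receivers in \cite{ISIT}, and for files built from shared independent subfiles in \cite{YG,Wan}. This paper concerns the network with two receivers and three correlated files considered by Hassanzadeh, Tulino, Llorca and Erkip \cite{HTLE}. Their scheme compresses the library with a Gray-Wyner code \cite{GW} and caches the resulting descriptions. Their main result \cite[Theorem~3]{HTLE} states that, for a symmetric source, the scheme has optimal peak rate for large caches and is within explicit additive gaps of optimal in two further ranges of the cache size.

The argument laid out in \cite{HTLE}, whose proofs are deferred to \cite{Journal}, has several layers. The descriptions form three sublibraries, served respectively by local caching, by the scheme of \cite{YMA}, and by a purpose-built two-request scheme with coded placement. The memory is divided among them by a water-filling optimization, and the resulting four-piece rate curve is compared with a lower bound made of four inequalities. In this line of work the lower bounds come from cut-sets of a cache-demand-augmented graph \cite{ISIT,Journal}. We know of no other proof.

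Relative to that argument, this paper contributes the following:
\begin{itemize}
\item The three sublibrary schemes and the allocation problem are replaced by one rule: store some descriptions in both caches, split the others between the caches, and send one XOR.

\item Only two converse inequalities are used, each derived directly in a few lines. The upper and lower bounds then have the same form, and one subtraction covers all three memory ranges.

\item The statement obtained is slightly stronger. The source need not be symmetric, and any symmetric Gray-Wyner rate-tuple whose total rate is the joint entropy may be used. The same guarantees also hold for a scheme that stores only uncoded bits of the descriptions.
\end{itemize}

The ingredients are not new; the contribution is to show that they suffice. Splitting in halves with XOR delivery is the two-user scheme of Maddah-Ali and Niesen \cite{MAN}, whose placement was applied to shared subfiles in \cite{YG,Wan}. The two inequalities are among the four in \cite[Theorem~2]{HTLE}. We derive them by the cut-set argument and the two-cut argument of \cite{MAN}, the latter of which was developed for larger libraries of independent files in \cite{GR,Tian}.

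Sec.~\ref{sec:model} fixes the model and notation. The scheme and its rate are given in Sec.~\ref{sec:scheme}, the lower bound and the main theorem in Sec.~\ref{sec:opt}, and closing comments in Sec.~\ref{sec:concl}.

\section{System Model and Problem Statement}\label{sec:model}
The library $(X_1^F,X_2^F,X_3^F)$ consists of $F$ independent copies of a triple $(X_1,X_2,X_3)$ with finite alphabets. Entropies are in bits, and we write
\[
J=H(X_1,X_2,X_3),\qquad \Delta=\tfrac12H(X_2,X_3|X_1).
\]
Receiver $r_k$, $k\in\{1,2\}$, stores a function $Z_k$ of the library that takes at most $2^{FM}$ values. For a demand $\mathbf d=(d_1,d_2)\in\{1,2,3\}^2$, the sender broadcasts a variable-length binary string $Y_{\mathbf d}$, also a function of the library. Receiver $r_k$ then estimates $X_{d_k}^F$ from $(\mathbf d,Z_k,Y_{\mathbf d})$.

\begin{definition}\label{def:ach}
Consider the pairs $(M,R)$ admitting a sequence of schemes in which, as $F\to\infty$, both error probabilities vanish for every demand and the length $L(Y_{\mathbf d})$ satisfies
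\[
\limsup_{F\to\infty}\ \max_{\mathbf d}\ \mathbb E[L(Y_{\mathbf d})]/F\le R .
\]
A pair in the closure of this set is \emph{achievable}, and $R^*(M)$ is the least $R$ for which $(M,R)$ is achievable.
\end{definition}

\begin{definition}\label{def:gw}
A tuple $\vr=(\rho_0,\rho',\rho)$ lies in the \emph{symmetric Gray-Wyner region} $\GW$ if the library can be encoded into seven bit strings $W_s$, $\emptyset\ne s\subseteq\{1,2,3\}$, called descriptions, such that:
i) up to $o(F)$, the length of $W_s$ is $F\rho_0$, $F\rho'$ or $F\rho$ when $|s|=3$, $2$ or $1$, respectively, and
ii) each $X_i^F$ can be recovered from $\{W_s: i\in s\}$ with vanishing error probability.
\end{definition}

Because of the closure in Definition~\ref{def:ach}, $o(F)$ extra bits in the caches or on the link do not affect achievability. We therefore ignore padding and rounding. For $\vr\in\GW$, let
\[
S=\rho_0+3\rho'+3\rho
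\]
be the total rate, and let
\[
M_1=S-\tfrac32(\rho+\rho'),\qquad M_2=S-\tfrac32\rho .
\]
The quantity studied in \cite{HTLE} is $\Rub(M)=\inf_{\vr\in\GW}\Rub(M,\vr)$, where
\begin{align}
&\Rub(M,\vr)=\notag\\
&\begin{cases}
\rho_0+3\rho'+2\rho-2M, & 0\le M<\tfrac12\rho',\\
\rho_0+\tfrac52\rho'+2\rho-M, & \tfrac12\rho'\le M<M_1,\\
\tfrac23\rho_0+2\rho'+\tfrac32\rho-\tfrac23M, & M_1\le M<M_2,\\
\tfrac13\rho_0+\rho'+\rho-\tfrac13M, & M_2\le M\le S.
\end{cases}\label{eq:ub}
\end{align}
The problem is to bound $\Rub(M)-R^*(M)$ for $0\le M\le J$. Our proof uses \eqref{eq:ub} only as a formula. Remark~\ref{rem:coded} verifies separately that it is achievable and is the rate of the scheme in \cite{HTLE}.

\section{A Scheme with Uncoded Placement}\label{sec:scheme}

\subsection{Placement and Delivery}\label{subsec:scheme}
Fix $\vr\in\GW$ and a threshold $t\in\{0,1,2\}$. The scheme has the following components.
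\begin{itemize}
\item \textbf{Cache Encoder:} If $|s|>t$, both receivers store $W_s$. If $|s|\le t$, then $W_s$ is cut into halves $W_s^{(1)}$ and $W_s^{(2)}$, and $r_k$ stores $W_s^{(k)}$.

\item \textbf{Multicast Encoder:} The bits that $r_1$ and $r_2$ need but do not hold form the strings
\begin{align*}
U_1&=\big(W_s^{(2)}: d_1\in s,\ |s|\le t\big),\\
U_2&=\big(W_s^{(1)}: d_2\in s,\ |s|\le t\big),
\end{align*}
which have equal length. The sender transmits $U_1\oplus U_2$.

\item \textbf{Decoders:} Receiver $r_1$ holds $U_2$ and receiver $r_2$ holds $U_1$. Each therefore recovers its missing string, and then its file.
\end{itemize}
Each file uses one of the three descriptions with $|s|=1$ and two of the three with $|s|=2$. Hence $t=0,1,2$ give the memory-rate pairs
\begin{equation}\label{eq:three}
(S,\,0),\qquad \big(M_2,\,\tfrac12\rho\big),\qquad \big(M_1,\,\tfrac12\rho+\rho'\big).
\end{equation}
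With empty caches, the sender can transmit every description except $W_j$, where $j$ is a file that nobody requested. This gives the pair
\begin{equation}\label{eq:zero}
(0,\,S-\rho).
\end{equation}
The segment joining two such pairs is achievable by memory sharing: cut every description in the same proportion and run one scheme on each part. Independence of the descriptions is never required.

\subsection{Upper Bound on $R^*(M)$}
Both of our bounds are expressed through the function
\begin{equation}\label{eq:phi}
\Phi_\theta(x,u)=(1-\theta)\,\frac x3+\theta\,(x-u).
\end{equation}
Given $\vr$, set $\theta(M)=1$ on $[0,M_1)$, $\theta(M)=\frac12$ on $[M_1,M_2)$, and $\theta(M)=0$ on $[M_2,S]$.

\begin{theorem}\label{thm:ach}
For $\vr\in\GW$ and $0\le M\le S$, the rate
\[
\bar R(M,\vr)=\Phi_{\theta(M)}(S-M,\rho)
\]
is achievable with caches that hold only uncoded bits of the descriptions. Moreover,
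\begin{equation}\label{eq:sandwich}
\tfrac13(S-M)\le\Rub(M,\vr)\le\bar R(M,\vr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $x=S-M$. In the coordinates $(x,R)$, the pairs \eqref{eq:three} and \eqref{eq:zero} are
\[
(0,0),\ \ \big(\tfrac32\rho,\tfrac12\rho\big),\ \ \big(\tfrac32(\rho+\rho'),\tfrac12\rho+\rho'\big),\ \ (S,S-\rho).
\]
The first two lie on the line $\Phi_0(x,\rho)=\frac13x$. The middle two lie on $\Phi_{1/2}(x,\rho)=\frac23x-\frac12\rho$. The last two lie on or below $\Phi_1(x,\rho)=x-\rho$. Memory sharing between consecutive pairs proves the first claim.

Substituting $\rho_0=S-3\rho'-3\rho$ in \eqref{eq:ub} gives
\begin{equation}\label{eq:ubx}
\Rub(M,\vr)=
\begin{cases}
x-\rho-\min\{M,\tfrac12\rho'\}, & M<M_1,\\
\tfrac23x-\tfrac12\rho, & M_1\le M<M_2,\\
\tfrac13x, & M\ge M_2 .
\end{cases}
\end{equation}
Each branch is at most $\bar R(M,\vr)$. Each is also at least $\frac13x$, because $\rho+\rho'\le\frac23x$ on the first range and $\rho\le\frac23x$ on the second.
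\end{IEEEproof}

\section{Optimality Results}\label{sec:opt}

\subsection{Lower Bound on $R^*(M)$}

\begin{theorem}\label{thm:conv}
For every $M\ge0$ and every $\theta\in[0,1]$,
\[
R^*(M)\ge\Phi_\theta(J-M,\Delta).
\]
\end{theorem}

\begin{IEEEproof}
Since $\Phi_\theta$ is affine in $\theta$, it suffices to treat $\theta=0$ and $\theta=1$, that is, to prove
\[
M+3R\ge J\qquad\text{and}\qquad M+R\ge J-\Delta .
\]
These inequalities are preserved under closure, so we may fix a sequence of schemes for $(M,R)$ as in Definition~\ref{def:ach}. Then $H(Z_k)\le FM$. A binary string $Y$ of mean length $\ell$ has $H(Y)\le\ell+H(L(Y))\le \ell+\log_2(e(\ell+1))$, so $H(Y_{\mathbf d})\le FR+o(F)$. By Fano's inequality, files that can be decoded from a random variable have conditional entropy $o(F)$ given that variable.

All three files can be decoded from $Z_1$ together with $Y_{(1,2)}$, $Y_{(2,3)}$ and $Y_{(3,1)}$. Hence $FJ\le F(M+3R)+o(F)$, which gives the first inequality.

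For the second, let $A=(Z_1,Y_{(1,2)})$ and $B=(Z_2,Y_{(3,1)})$. The file $X_1^F$ can be decoded from each of $A$ and $B$, so
\[
I(A;B)\ge I(X_1^F;B)-H(X_1^F|A)\ge FH(X_1)-o(F).
\]
The pair $(A,B)$ also yields $X_2^F$, from $(Z_2,Y_{(1,2)})$, and $X_3^F$, from $(Z_1,Y_{(3,1)})$. Thus $H(A,B)\ge FJ-o(F)$, and
\begin{align*}
2F(M+R)+o(F)&\ge H(A)+H(B)\\
&=H(A,B)+I(A;B)\\
&\ge F\big(J+H(X_1)\big)-o(F).
\end{align*}
Since $J+H(X_1)=2(J-\Delta)$, the second inequality follows.
\end{IEEEproof}

\subsection{Optimality of the Gray-Wyner Schemes}

\begin{theorem}\label{thm:main}
For any source as in Sec.~\ref{sec:model}, let $\tilde\vr=(\tilde\rho_0,\tilde\rho',\tilde\rho)\in\GW$ satisfy $\tilde\rho_0+3\tilde\rho'+3\tilde\rho=J$, and put
\[
M_1=\tilde\rho_0+\tfrac32(\tilde\rho'+\tilde\rho),\qquad
M_2=\tilde\rho_0+3\tilde\rho'+\tfrac32\tilde\rho .
\]
For $M\in[M_2,J]$,
\[
\Rub(M)=R^*(M)=\tfrac13(J-M).
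\]
For $M\in[0,M_1)$,
\[
\Rub(M)-R^*(M)\le\tfrac12H(X_2,X_3|X_1)-\tilde\rho ,
\]
and for $M\in[M_1,M_2)$,
\[
\Rub(M)-R^*(M)\le\tfrac14H(X_2,X_3|X_1)-\tfrac12\tilde\rho .
\]
All three statements also hold with the uncoded-placement rate $\bar R(M,\tilde\vr)$ in place of $\Rub(M)$.
\end{theorem}

\begin{IEEEproof}
Let $\theta=\theta(M)$ be computed from $\tilde\vr$, whose total rate is $J$. By \eqref{eq:sandwich}, \eqref{eq:phi} and Theorem~\ref{thm:conv},
\begin{align*}
\Rub(M)\le\bar R(M,\tilde\vr)&=\Phi_\theta(J-M,\tilde\rho)\\
&=\Phi_\theta(J-M,\Delta)+\theta(\Delta-\tilde\rho)\\
&\le R^*(M)+\theta(\Delta-\tilde\rho).
\end{align*}
The values $\theta=1$ and $\theta=\frac12$ give the two gap bounds.

For $M\ge M_2$ we have $\theta=0$. As $\bar R(M,\tilde\vr)$ is achievable, the chain gives $\Rub(M)\le\bar R(M,\tilde\vr)=R^*(M)=\frac13(J-M)$. Conversely, every $\vr\in\GW$ has $S\ge J$, by Theorem~\ref{thm:conv} applied to the achievable pair $(S,0)$. The left side of \eqref{eq:sandwich} then gives $\Rub(M)\ge\frac13(J-M)$.
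\end{IEEEproof}

\begin{remark}
Theorem~3 of \cite{HTLE} is the case in which the source is symmetric and $\tilde\rho$ is as large as possible. Neither assumption was used above. An admissible tuple always exists, since $(J,0,0)\in\GW$ by lossless source coding. For an asymmetric source, the best bounds are obtained by labeling the files so that $H(X_1)$ is largest.
\end{remark}

\begin{remark}
For independent files of unit entropy, take $\tilde\vr=(0,0,1)$. Then $\Delta=\tilde\rho$, and Theorem~\ref{thm:main} gives $R^*(M)=\max\{2-M,\,1-\frac13M\}$ on $[0,3]$, the trade-off found by Tian \cite{Tian}. Both converse inequalities are tight here, so neither can be dropped.
\end{remark}

\begin{remark}\label{rem:coded}
The proof discards the saving $\min\{M,\frac12\rho'\}$ in \eqref{eq:ubx}, which is why it needs no coded placement. For completeness, we check that this saving is attained, using the construction of \cite[Example~1]{HTLE}. The graph of \eqref{eq:ub} is the polygonal line through \eqref{eq:three}, \eqref{eq:zero} and one more pair, $(\frac12\rho',\,\rho_0+2\rho'+2\rho)$. To achieve that pair, let $r_k$ store $W_{12}^{(k)}\oplus W_{13}^{(k)}\oplus W_{23}^{(k)}$. Transmit $W_{123}$, $W_{d_1}$, $W_{d_2}$, and, among the descriptions with $|s|=2$, the halves $W_s^{(2)}$ with $d_1\in s$ and $W_s^{(1)}$ with $d_2\in s$. Receiver $r_1$ gets the second halves it needs directly. It also gets two of the three first halves, and its cache supplies the third. The same holds for $r_2$ with the halves exchanged, so \eqref{eq:ub} is achievable.

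The scheme of \cite{HTLE} serves the descriptions with $|s|=1,2,3$ separately. Its three rate curves are the cases of \eqref{eq:ub} in which two of $\rho_0,\rho',\rho$ vanish. It spends memory on their segments in the order of the slopes $-2,-1,-\frac23,-\frac13$, and the sum of the three rates is therefore \eqref{eq:ub}.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have reproved the optimality theorem of \cite{HTLE} for two receivers and three correlated files, without its symmetry assumption on the source. At a symmetric Gray-Wyner tuple of total rate $J$, storing or halving the descriptions achieves $\Phi_\theta(J-M,\tilde\rho)$, while no scheme can do better than $\Phi_\theta(J-M,\Delta)$. The three gaps of the theorem are the difference $\theta(\Delta-\tilde\rho)$ at $\theta=1$, $\frac12$ and $0$. Coded placement can lower the rate for small caches, but it is not needed for these guarantees.

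\end{document}
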